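# Almost-Sure Reachability under Two Weight Constraints in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite Markov decision processes with two integer weights. We ask for a strategy that, with probability one, reaches a target with both accumulated weights at or above given thresholds. No assumption is made on the signs of weights or cycles. We prove that this problem is decidable, and EXPSPACE-complete when numbers are written in binary. We also compute the set of all achievable pairs of thresholds, which is Presburger-definable. With three weights the problem is undecidable, so the decidability frontier lies exactly at two.

## 1 Introduction

**Controlling several resources.** Bouyer, González, Markey and Randour [5] model the charging of electric vehicles by a weighted Markov decision process (MDP). The controller must reach a target, and the weight accumulated on the way must meet a lower bound. Several resources give several such bounds. The method of [5] handles them when, for each weight, all cycles have the same sign, and the general setting is left unsolved there. The sign condition excludes any resource that can be both gained and spent repeatedly, such as stored energy that is bought and sold.

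**Weight-bounded reachability in MDPs.** The following is known.

- For one weight of arbitrary sign, Baier, Bertrand, Dubslaff, Gburek and Sankur [4] show that meeting the bound with probability one is decidable in NP ∩ coNP. Related qualitative problems for one-counter MDPs are solved in [7].
- For general probability thresholds, one weight already makes the problem hard for the Positivity problem of linear recurrences [13].
- Randour, Raskin and Sankur [15] solve conjunctions of percentile constraints for non-negative weights. They prove undecidability for four weights of arbitrary sign.
- Qualitative problems for MDPs with several counters are studied in [2]. There the counters must stay non-negative, which provides a well-quasi-order. Our sums range over $\mathbb Z$ and are inspected only at the target.

To our knowledge, the case of two weights of arbitrary sign was open, even for probability one.

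**Our contributions.** We settle the probability-one problem for every number of weights. It is EXPSPACE-complete for two weights in binary, and undecidable from three weights on. For two weights we also compute all achievable thresholds. In the terms of [5], we treat two percentile constraints with $\varepsilon=0$ and arbitrary cycles. We require the target to be reached almost surely rather than surely, and we impose no constraint on an expected cost.

The proof has three steps.

1. We characterize when a controlled random walk in an end component can be driven into a wedge of the plane. It suffices that each non-negative combination of the two sides of the wedge can be raised on its own (Section 4). This builds on the one-weight analysis of [4, 7].
2. We solve two-dimensional safety games in which the controller may repeat certain loops any finite number of times (Section 5). Their winning regions obey a *belt theorem*, like simulation between one-counter nets [1, 8, 9, 10]. We borrow the idea of moving a winning and a losing point together from Jančar, Osička and Sawa [10]. We also use the credit bound for energy games of [11].
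3. We replace the requirement of almost-sure termination by finitely many challenges in such a game (Section 6).

## 2 Preliminary definitions

### 2.1 The model

**Definition 1.** A *$k$-weighted MDP* has a finite set $S$ of states, an initial state $s_{\rm init}$, a target $\top\in S$, and a finite set of actions. Each action $\alpha$ has a source $\mathrm{src}(\alpha)\ne\top$ and a finitely supported rational distribution on $\mathbb Z^k\times S$. The pairs $(u,s')$ in its support are its *transitions*, and $u$ is the *weight* of the transition. Every state other than $\top$ has an action.

Plays stop at $\top$. Strategies may use the history and may randomize. For a play that reaches $\top$, we write $\mathsf{TS}\in\mathbb Z^k$ for the sum of its weights. Vectors are compared componentwise. Numbers are written in binary, and *exponential* means at most $2^{p}$ for a polynomial $p$ in the input length.

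### 2.2 End components

An *end component* (EC) is a non-empty set $F$ of actions whose transitions stay among the sources of $F$ and connect them strongly. These sources are the *states of $F$*. An *exit* of $F$ is an action outside $F$ whose source is a state of $F$. Under any strategy, almost surely, the play is finite or the actions used infinitely often form an EC [3].

Inside an EC, any state can be reached almost surely. One can also *switch* to a state, that is, try once to follow a shortest path to it. A switch succeeds with probability bounded below by a positive constant, and changes the weights by a bounded amount.

A *mode* is an EC with one action per state, hence an irreducible Markov chain. Every stationary flow on the actions of an EC is a non-negative combination of the stationary flows of its modes [14].

Let a mode carry vector weights. Its *drift* $d$ is the stationary mean weight, and $S_m$ denotes the sum of the first $m$ weights. We use the following standard facts (see [12, Chapter 17]).

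- **(M1)** $S_m/m\to d$ almost surely. If all cycles have weight zero, then $S_m$ is bounded.
- **(M2)** If $d=0$, then $S_m/\sqrt m$ converges in law to a centred Gaussian whose support is the linear span of the cycle weights. The same holds for $S_{\tau_m}/\sqrt m$ if $\tau_m/m$ converges in probability to a positive constant.
- **(M3)** For scalar weights, if $d=0$ and some cycle has non-zero weight, then $S_m$ is almost surely unbounded in both directions.

## 3 The problem

The *almost-sure threshold problem* takes a $k$-weighted MDP and a vector $\nu\in\mathbb Z^k$. It asks whether some strategy from $s_{\rm init}$ satisfies
$$\mathbb P(\text{the play reaches }\top\text{ and }\mathsf{TS}\ge\nu)=1 .$$

Until Section 7 we take $k=2$. A *configuration* is a pair $(s,z)\in S\times\mathbb Z^2$, and transitions add their weight to $z$. Let $W_s$ be the set of $z$ such that some strategy from $(s,z)$ reaches $\{\top\}\times\mathbb N^2$ almost surely. Each $W_s$ is upward closed, and $\nu$ is achievable exactly when $-\nu\in W_{s_{\rm init}}$. Adapting a term of [5], we call $(W_s)_{s\in S}$ the *cartography* of the MDP.

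**Example 2.** In state $s$, one action loops with weight $(2,0)$ with probability $p\in(0,1)$, and with weight $(0,-2)$ otherwise. A second action moves to $s'$ with weight zero. In $s'$, one can loop with weight $(-1,1)$ or move to $\top$ with weight zero. Then $W_{s'}=\{z: z_1\ge0,\ z_1+z_2\ge0\}$.

If $p\ge1/2$, looping in $s$ sends $z_1$ to infinity and makes $z_1+z_2$ unbounded above. Hence $W_s=\mathbb Z^2$. If $p<1/2$, a long run of $(0,-2)$ may never be recovered, and $W_s=W_{s'}$. So the cartography depends on the exact probabilities, and fluctuations of mean zero matter.

**Theorem 3.**

1. *For two weights, the almost-sure threshold problem is EXPSPACE-complete.*
2. *For two weights, one can compute a Presburger formula defining each $W_s$.*
3. *For three or more weights, the problem is undecidable.*

We use the notation
$$t(z)=z_1-z_2,\qquad [t,x]=(x,\,x-t),\qquad \ell_\theta(z)=(1-\theta)z_1+\theta z_2\quad(0\le\theta\le1).$$
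Thus $t([t,x])=t$ and $\ell_\theta([t,x])=x-\theta t$. We picture $t$ as horizontal and $x$ as vertical.

## 4 Moving inside an end component

Throughout this section we fix an EC $F$.

### 4.1 One weight

Let $f$ assign a rational number to each transition of $F$. For a rational function $h$ on states, let $f_h=f+h(s')-h(s)$ on transitions from $s$ to $s'$. An action is *neutral* if $f_h$ vanishes on all its transitions. We call $f$ *tame* if, for some $h$, every action of $F$ is neutral or has negative mean $f_h$-weight. This is a certificate form of the absence of weight divergence in [4].

Non-negative combinations of tame functions are tame. Applying $\ell_\theta$ to the weights, we see that
$$\mathrm{Tame}(F)=\{\theta\in[0,1]:\ell_\theta\text{ is tame on }F\}$$
is an interval. It may be empty, and it need not be closed.

Once the neutral actions are chosen, tameness is a system of linear equations and inequalities in $h$, and also in $\theta$ when $f=\ell_\theta$. So $h$ can be taken of polynomial bit size. Likewise, a non-empty $\mathrm{Tame}(F)$ contains a rational of polynomial bit size.

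**Lemma 4.** *Let $f$ be tame. One can compute an integer $B$, exponential in the bit size of $F$ and $f$, such that the following hold for every strategy started in $F$.*

*(a) With probability at least $2/3$, the sum of $f$ stays at most $B$ for as long as only actions of $F$ are played.*

*(b) Suppose some cycle of $F$ has non-zero $f$-weight. On almost every play that uses only actions of $F$, each of them infinitely often, the sum of $f$ tends to $-\infty$.*

*Proof.* Choose $K\ge1$ bounding $|f_h|$, and $\gamma\in(0,1]$ such that non-neutral actions have mean at most $-\gamma$. Put $\eta=\gamma/(2K^2)$ and $\rho=1-\eta\gamma/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, a non-neutral action satisfies $\mathbb E\,e^{\eta f_h}\le\rho$.

Let $Y_m$ be the sum of $f_h$ after $m$ steps, and let $J_m$ count the non-neutral actions played. Then $e^{\eta Y_m}\rho^{-J_m}$, stopped before the first action outside $F$, is a non-negative supermartingale.

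The maximal inequality gives $\mathbb P(\sup Y_m\ge2/\eta)\le e^{-2}$. This proves (a) for $B\ge2/\eta+2\max|h|$. In (b), some action is not neutral, so $J_m\to\infty$. The supermartingale is almost surely bounded, hence $Y_m\to-\infty$. ∎

**Lemma 5.** *If $f$ is not tame, then $F$ contains a mode in which $f$ has positive drift, or has zero drift and a cycle of non-zero weight. In particular, the sum of $f$ can be raised above any level almost surely inside $F$.*

*Proof.* Suppose there is no such mode. Let $F_0$ be the union of the modes of zero drift. By decomposition into modes, every stationary flow has non-positive $f$-weight, and has negative weight if it uses an action outside $F_0$. By Motzkin's transposition theorem, there is an $h$ for which all actions have non-positive mean $f_h$-weight, and those outside $F_0$ have negative mean.

In a mode of zero drift, all these means must be zero. Its cycles have weight zero, so on this mode $f_h=h'(s')-h'(s)$ for some $h'$. The function $h'$ is harmonic on an irreducible chain, hence constant. Thus all actions of $F_0$ are neutral and $f$ is tame, a contradiction.

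The last assertion follows from (M1) and (M3). ∎

### 4.2 Two weights

**Lemma 6.** *Let $0\le a\le b\le1$ with $[a,b]\cap\mathrm{Tame}(F)=\emptyset$. Let $s'$ be a state of $F$ and let $C\in\mathbb N$. From every configuration in $F$, some strategy inside $F$ almost surely reaches a configuration $(s',z)$ with $\ell_a(z)\ge C$ and $\ell_b(z)\ge C$.*

*Proof.* For each $C$ we describe an attempt that ends almost surely and achieves $\ell_a,\ell_b\ge C$ with probability bounded below, independently of the starting configuration. This suffices: use a larger $C$, append a switch to $s'$, and repeat until success. An attempt is abandoned whenever one of its switches fails.

If $a=b$, apply Lemma 5. Otherwise let $K=\{z\in\mathbb R^2:\ell_a(z)>0,\ \ell_b(z)>0\}$. Drifts are now vectors in $\mathbb R^2$.

*Case 1: a convex combination of drifts of modes lies in $K$.* Run these modes in turn, for long durations proportional to their coefficients, and apply (M1).

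*Case 2: some mode has drift zero, and the span of its cycle weights meets $K$.* Run this mode for a long time. The Gaussian limit in (M2) gives positive probability to the open cone $K$.

*Case 3: neither of the above.* Say that a mode with drift $d$ *slides right along $\theta$* if

- $\ell_\theta(d)=0$ and $t(d)>0$, or
- $d=0$ and its cycle weights span $\ker\ell_\theta$.

Sliding left is defined in the same way, with $t(d)<0$.

Run a right-sliding mode from a point with $t<0$. By (M1) or (M3), $t$ becomes non-negative almost surely. We claim that, at the first such time, $\ell_\theta$ has dropped by at most a constant with probability at least $1/3$.

This is clear if $\ell_\theta$ vanishes on all cycles of the mode. Otherwise $t(d)>0$, so the time needed is asymptotically proportional to the initial $|t|$. By (M2), the probability that $\ell_\theta$ has not dropped tends to $1/2$ as $|t|\to\infty$. A large constant covers the finitely many remaining values of $t$. The same claim holds for left-sliding modes.

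Now suppose that, for some $\theta\in[a,b]$, there are modes sliding in both directions. Raise $\ell_\theta$ to a sufficiently high level by Lemma 5. Then switch to the appropriate mode and slide until $|t|$ is bounded by a constant. Since $\ell_a,\ell_b\ge\ell_\theta-|t|$, this is the required attempt. If $\theta=b$, a right-sliding mode alone is enough, because $\ell_a\ge\ell_b$ when $t\ge0$. Likewise, if $\theta=a$, a left-sliding mode is enough.

It remains to find such modes. Suppose first that a mode of drift zero has a non-zero cycle. As Case 2 fails, its cycle weights span a line that misses $K$. This line is $\ker\ell_\theta$ for some $\theta\in[a,b]$, and the mode slides both ways.

Otherwise, Lemma 5 gives, for each $\theta\in[a,b]$, a mode with drift $d\ne0$ and $\ell_\theta(d)\ge0$. By the minimax theorem, some convex combination $\bar d$ of non-zero drifts has $\ell_a(\bar d)\ge 0$ and $\ell_b(\bar d)\ge0$. As Case 1 fails, the minimax theorem also gives $\theta\in[a,b]$ with $\ell_\theta(d)\le0$ for all drifts $d$.

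Every drift occurring in $\bar d$ therefore lies in $\ker\ell_\theta\setminus\{0\}$, so its mode slides along $\theta$. If both directions occur, we are done. If all these modes slide right, then $t(\bar d)>0$ and
$$0\le\ell_b(\bar d)=-(b-\theta)\,t(\bar d),$$
so $\theta=b$. If all slide left, then similarly $\theta=a$. ∎

## 5 Cartography of games with pumps

### 5.1 Definition of the games

A *game with pumps* is a finite directed multigraph whose edges have *effects* in $\mathbb Z^2$. Its vertices are a target $\top$ without outgoing edges, Eve's vertices, Adam's vertices, and *pumps*. A pump $v$ has exactly two outgoing edges: a loop of effect $e_v\ne0$, and an edge of effect $0$ to a vertex $\hat v$.

Let $n$ be the number of vertices, let $M\ge1$ bound $|u_1|+|u_2|$ over all effects $u$, and put $N=nM$.

For a family $Y=(Y_v)$ of subsets of $\mathbb Z^2$, define
$$\Phi(Y)_v=\begin{cases}\mathbb N^2&\text{if }v=\top,\\ \bigcup_{v\xrightarrow{u}v'}(Y_{v'}-u)&\text{if $v$ is Eve's},\\ \bigcap_{v\xrightarrow{u}v'}(Y_{v'}-u)&\text{if $v$ is Adam's},\\ \bigcup_{k\in\mathbb N}(Y_{\hat v}-ke_v)&\text{if $v$ is a pump}.\end{cases}$$
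The family $Y$ is *closed* if $Y\subseteq\Phi(Y)$. The *winning region* $X$ is the greatest closed family. It satisfies $X=\Phi(X)$, and each $X_v$ is upward closed. Thus Eve controls the pumps and must leave each of them eventually, while all other infinite plays are winning for her.

A vertex $v$ is *empty* if $X_v=\emptyset$, *full* if $X_v=\mathbb Z^2$, and *proper* otherwise. A proper vertex has a *frontier*
$$g_v(t)=\min\{x:[t,x]\in X_v\},$$
and upward closure gives $g_v(t+1)-g_v(t)\in\{0,1\}$. For instance, $g_\top(t)=\max(0,t)$.

Given *slopes* $\theta_v^+$ and $\theta_v^-$, we put $G_v(t)=\theta_v^+t$ for $t\ge0$ and $G_v(t)=\theta_v^-t$ for $t\le0$.

**Theorem 7.** *In a game with pumps:*

1. *Every proper vertex $v$ has slopes $\theta_v^\pm\in[0,1]$ such that $g_v-G_v$ is eventually periodic in both directions. Each slope $\theta$ is $0$, is $1$, or satisfies $\ell_\theta(c)=0$ for the non-zero effect $c$ of a simple cycle.*
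2. *$|g_v-G_v|$ is bounded by a fixed polynomial in $N$.*
3. *For every vertex $v$, whether $0\in X_v$ is decidable in space polynomial in $N$, and a Presburger formula for $X_v$ is computable.*

By item 1, slopes have denominators at most $N$. Swapping the two weights exchanges the two directions of $t$, so Lemmas 9 and 10 need only be proved for $t\ge0$.

### 5.2 Periodicity

The next lemma adapts the vector travel of [10]. For its statement, we add to the graph a loop of effect $(-1,0)$ at $\top$, without changing $X$.

**Lemma 8.** *Let $z\in X_v$ and $z'\notin X_v$. There is a path $v=v_0,\dots,v_m$, with accumulated effects $u_0=0,\dots,u_m$, such that:*

- *$z+u_i\in X_{v_i}$ and $z'+u_i\notin X_{v_i}$ for all $i$;*
- *the pairs $(v_i,u_i)$ are distinct;*
- *$t(z+u_m)\le0$ or $t(z'+u_m)\le0$.*

*Proof.* Rank the losing points by the ordinal at which they disappear in the decreasing iteration of $\Phi$. We move the two points as follows.

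- At Eve's vertex, take an edge that keeps the first point winning.
- At Adam's vertex, take an edge that leads the second point to a losing point of smaller rank.
- At a pump, loop until the first point is winning at $\hat v$, then leave.

In each case the first point stays winning and the second stays losing, also during the loops, and the rank of the second decreases. So we arrive at $\top$. There, as long as both points have $t>0$, adding $(-1,0)$ preserves their status. Finally, erase repetitions. ∎

We call such a path a *travel*. All its vertices are proper.

**Lemma 9.** *Item 1 of Theorem 7 holds.*

*Proof.* For $\tau\ge0$ put $\Delta_v(t,\tau)=g_v(t+\tau)-g_v(t)$. The *travel of the window* $(v,t,\tau)$ is a travel of the points $[t,g_v(t)]$ and $[t+\tau,g_v(t+\tau)-1]$. It yields vertices $v_i$ and points $[t_i,x_i]$, ending with $t_m\le0$, such that
$$g_{v_i}(t_i)\le x_i\qquad\text{and}\qquad x_i+\Delta_v(t,\tau)\le g_{v_i}(t_i+\tau).\tag{1}$$

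Call a set $U$ of proper vertices *low* if $g_{v'}(t)-g_v(t)\to+\infty$ as $t\to+\infty$, for all $v\in U$ and all proper $v'\notin U$. The set of all proper vertices is low. We show that every non-empty low set $U$ has a non-empty subset of vertices with the required behaviour, whose removal leaves a low set. The lemma then follows by induction.

Along a travel, $g_{v_{i+1}}(t_i)\le x_i+2M$. So for every $r\ge0$ there is a $T_r>0$ such that
$$v_i\in U,\quad t_i\ge T_r,\quad x_i\le g_{v_i}(t_i)+r\quad\Longrightarrow\quad v_{i+1}\in U.\tag{2}$$
By (1), the third premise always holds with $r=\tau$.

*Step 1: the slope.* Put
$$D(\tau)=\limsup_{t\to+\infty}\ \max_{v\in U}\Delta_v(t,\tau).$$
This function is subadditive, so $D(\tau)/\tau$ converges to its infimum $\theta\in[0,1]$. The function $\omega(\tau)=D(\tau)-\theta\tau$ satisfies $0\le\omega(\tau)\le\tau$ and $\omega(\tau)=o(\tau)$.

We claim that, for every $\tau\ge N$, some simple cycle has an effect $[\delta,y]$ with $\delta\ne0$ and
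$$D(\tau+\delta)\ge D(\tau)+y,\qquad D(\tau-\delta)\ge D(\tau)-y.\tag{3}$$

To see this, take $v\in U$ and a very large $t$ with $\Delta_v(t,\tau)=D(\tau)$. We may assume that, from $t-N$ on, $\Delta_{v'}(\cdot,\tau')\le D(\tau')$ for all $v'\in U$ and $\tau'\le\tau+N$. By (2), the first $n$ steps of the travel stay in $U$. Both inequalities in (1) are therefore equalities during these steps.

The first repetition $v_i=v_j$ closes a simple cycle of non-zero effect $[\delta,y]$, with $|\delta|\le N$. Both visits lie on the same frontier, so $\delta\neq0$. The windows from $t_i$ to $t_j+\tau$ and from $t_j$ to $t_i+\tau$ give (3).

For $\eta>0$, consider the largest maximizer of $\omega(\tau)-\eta\tau$. If it were at least $N$, then by (3) both $\tau+\delta$ and $\tau-\delta$ would be maximizers too. So it is less than $N$. Letting $\eta\to0$ gives $\omega\le N$.

Now let $\tau\to\infty$ along a sequence on which $\omega$ tends to its limit superior. By (3), $\omega(\tau\pm\delta)\ge\omega(\tau)\pm(y-\theta\delta)$, so $y-\theta\delta\to0$. There are finitely many simple cycles, so $y=\theta\delta$ for one of them. The added loop at $\top$ accounts for $\theta=1$. In particular $\theta$ is rational.

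*Step 2: monotonicity.* Put $\varphi_v(t)=g_v(t)-\theta t$ for $v\in U$. These functions take values in $\frac1q\mathbb Z$, where $q$ is the denominator of $\theta$. By a diagonal argument, choose $a_j\to\infty$ such that $\varphi_v(a_j+r)-\varphi_v(a_j)$ is eventually a constant $\psi_v(r)$, for all $v\in U$ and $r\ge0$. Then $\psi_v(r)\le\omega(r)\le N$.

By Dickson's lemma, there are $r\ge0$ and $P\ge1$ with $\psi_v(r+P+i)\le\psi_v(r+i)$ for all $v\in U$ and $0\le i\le M$. Hence, for some $T\ge\max(T_0,T_P)$,
$$\Delta_v(t,P)\le\theta P\qquad(v\in U)\tag{4}$$
holds whenever $T\le t\le T+M$.

In fact (4) holds for all $t\ge T$. The travel of a violating window would stay in $U$ until it enters this interval, and by (1) it would still be violating there.

So, from $T$ on, $\varphi_v$ is non-increasing on each residue class modulo $P$. Consecutive values differ by at most $1$. Therefore $\varphi_v$ is eventually periodic or tends to $-\infty$. The vertices of the second kind form a low set.

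*Step 3: some $\varphi_v$ is eventually periodic.* Let $\tau$ be a multiple of $P$. By (4) and $D(\tau)\ge\theta\tau$, some window with $v\in U$ and $t>T+M$ has $\Delta_v(t,\tau)=\theta\tau$. Along its travel, as long as $v_i\in U$ and $t_i\ge T$, (1) and (4) force $x_i=g_{v_i}(t_i)$. So (2) applies with $r=0$.

The travel thus reaches some $v'\in U$ and some $t'$ with $T\le t'\le T+M$ and $\varphi_{v'}(t'+\tau)=\varphi_{v'}(t')$. One pair $(v',t')$ serves infinitely many $\tau$, and then $\varphi_{v'}$ does not tend to $-\infty$. ∎

Call a vector $e=[\delta,y]$ *rising* for a proper vertex $v$ if $y>G_v(\delta)$. If $e$ is rising, every ray $z+\mathbb Ne$ meets $X_v$. If it is not, the ray $[0,x]+\mathbb Ne$ misses $X_v$ whenever $x<\inf_t\,(g_v(t)-G_v(t))$.

### 5.3 Polynomial bounds

We first reduce item 2 to a bound at $t=0$.

**Lemma 10.** *If $g_v(0)\ge-C$ for all proper $v$, then $g_v\ge G_v-C-N$ for all proper $v$. If $g_v(0)\le C$ for all proper $v$, then $g_v\le G_v+C+N$ for all proper $v$.*

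*Proof.* Put
$$a_v=\min_{t\ge0}\,(g_v-G_v)(t),\qquad b_v=\limsup_{t\to+\infty}\,(g_v-G_v)(t).$$
The *type* of $v$ is $(\theta_v^+,\,b_v-a_v)$, and types are ordered lexicographically. Draw an arc from $v$ to $v'$ if $a_{v'}\le a_v+M$. Call $v$ *anchored* if $a_v\ge-C-M$.

We show that arcs lead from each $v$ to an anchored vertex or to a vertex of larger type. It follows that fewer than $n$ arcs lead to an anchored vertex, whence $a_v\ge-C-N$.

Let $\theta=\theta_v^+$. Take a frontier point $z$ with $t(z)\ge0$ and $\ell_\theta(z)=a_v$. Take a losing point $z'$ very far to its right, with $\ell_\theta(z')=b_v-1$. Let $z_i,z_i'$ be the points of their travel. We follow it while $v_i$ has the type of $v$, $t(z_i)\ge0$, and $\ell_\theta(z_i)=a_{v_i}$.

If $t(z_i)\le M$, then $v_i$ is anchored. Otherwise the travel continues, with $t(z_{i+1})>0$. The losing point $z'_{i+1}$ is very far to the right and has $\ell_\theta(z'_{i+1})\ge b_{v_i}-1-M$. This forces $\theta^+_{v_{i+1}}\ge\theta$. Consequently
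$$a_{v_{i+1}}\le\ell_\theta(z_{i+1})\le a_{v_i}+M,$$
and there is an arc from $v_i$ to $v_{i+1}$. If the slope has not increased, we also have
$$b_{v_{i+1}}\ge\ell_\theta(z'_{i+1})+1=\ell_\theta(z_{i+1})+b_v-a_v.$$
So either the type increases, or it is unchanged and $\ell_\theta(z_{i+1})=a_{v_{i+1}}$. Since the travel is finite, the first claim follows.

The second claim is symmetric. Use the maximum and the limit inferior, put the winning point far to the right of the losing one, and reverse the order on slopes. ∎

**Lemma 11.** *Every proper vertex satisfies $g_v(0)\ge-nN$.*

*Proof.* For a set $A$ of vertices containing $\top$, let $X^A$ be the winning region when all vertices outside $A$ become Adam's vertices without edges, and hence full. Then $X^A$ contains $X$ and shrinks as $A$ grows.

We grow $A$ from $\{\top\}$. We maintain that $[0,x]\notin X^A_v$ for all $v\in A$ and $x<-C$, where $C=(|A|-1)N$.

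If $X^A$ is closed in the original game, then $X=X^A$ and we are done. Otherwise $\Phi(X^A)_v\ne\mathbb Z^2$ for some $v\notin A$. We check that this set misses $[0,x]$ for all $x<-C-N$, so that $v$ can be added to $A$.

If $v$ is Eve's, all its successors lie in $A$. If it is Adam's, some successor does. In both cases the claim holds because effects are bounded by $M$. If $v$ is a pump, then in the modified game either $\hat v$ is empty, or $\hat v$ is proper and $e_v$ is not rising for it. In the latter case, Lemma 10 for the modified game gives the claim. ∎

For the opposite bound we use a result of Jurdziński, Lazić and Schmitz [11, Proposition 2.4 and Lemma 3.1]. In a $d$-dimensional *energy game*, Eve must keep the initial credit plus the accumulated weight non-negative in every coordinate. Suppose the game has $n'$ vertices and weights of absolute value at most $M'$. If Eve wins from a vertex with some credit, then she wins with credit $(4n'M')^{2(d+2)^3}$ in each coordinate.

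**Lemma 12.** *For proper vertices, $g_v(0)$ is bounded above by a fixed polynomial in $N$.*

*Proof.* *Step 1: flattening the frontiers.* Let $P$ be a common period in Lemma 9. Let $\pi$ be a convex piecewise linear function on a bounded interval with integer ends, having one piece of length $P$ for each of the slopes $\theta_v^\pm$. Let $\bar X_v$ be the union of the sets $X_v+[r,\lceil\pi(r)\rceil]$ over the integers $r$ of that interval.

As a union of translates of $X$, the family $\bar X$ satisfies $\bar X_v\subseteq\Phi(\bar X)_v$ for $v\ne\top$, with equality at pumps. Its frontiers are
$$\bar g_v(t)=\Bigl\lceil\min_r\bigl(g_v(t-r)+\pi(r)\bigr)\Bigr\rceil .$$
For $\theta=\theta_v^\pm$, the function $\pi(r)-\theta r$ is minimal throughout a full period. So there are constants $c_v^\pm$ with
$$\bar g_v(t)=\lceil G_v(t)+c_v^\pm\rceil\qquad\text{whenever }\pm t\text{ is large}.\tag{5}$$

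*Step 2: an energy game.* For a proper vertex $v$ and $\varepsilon=\pm1$, let $q=q_v^\varepsilon$ be the least multiple of the denominator of $\theta_v^\varepsilon$ that is at least $M$. Then $q\le2N$.

The energy game stores a proper vertex $v$ and a *sign* in $\{-1,0,1\}$, initially $0$. It updates a point $[t,x]$, and its three energies are the changes of $t$, $-t$ and $x$. A round at $v\neq\top$ has two parts.

1. Eve performs at most one of the following operations.
   - *Push $\varepsilon$*, allowed if $v$ is not a pump and the sign is $0$ or $\varepsilon$. This subtracts $[\varepsilon q,G_v(\varepsilon q)]$ and sets the sign to $\varepsilon$.
   - *Pop*, allowed if the sign is some $\varepsilon\ne0$. Adam has two options. He may add $[\varepsilon q,G_v(\varepsilon q)]$ and keep the sign. Or he may choose $r$ with $0<\varepsilon r\le q$, add $[r,\lceil G_v(r)\rceil]$, and reset the sign to $0$.
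2. The owner of $v$ (Eve at a pump) chooses an edge to some $v'$, and its effect is added. Eve loses if $v'$ is empty. She also loses if $v'$ is proper, the sign is $\varepsilon\ne0$, and $G_{v'}(\varepsilon)>G_v(\varepsilon)$.

Full vertices and $\top$ are sinks with a zero loop. Losing means entering a sink with a negative loop.

*Step 3: Eve wins with some credit.* Choose $L>M$ so large that (5) holds for $|t|\ge L-M$. We also require that $G_{v'}(\varepsilon)>G_v(\varepsilon)$ implies $\bar g_{v'}(t)>\bar g_v(t)+2M$ for $\varepsilon t\ge L$.

Starting from $[0,\bar g_v(0)]$, Eve maintains at the start of each round that
$$x\ge\bar g_v(t),\qquad|t|\le L+2N+M,\qquad\varepsilon t\ge L-M\ \text{ if the sign is }\varepsilon\ne0 .$$

She pops if the sign is $\varepsilon\neq 0$ and $\varepsilon t<L$. She pushes $\varepsilon$ if $\varepsilon t\ge L+2N$ and $v$ is not a pump. These operations stay in the range of (5) and do not decrease $x-G_v(t)$, so they preserve $x\ge\bar g_v(t)$. After this part of the round, $\varepsilon t\ge L$ if the sign is $\varepsilon\ne0$. Moreover $|t|\le L+2N$, unless $v$ is a pump.

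She then chooses an edge that keeps the frontier point $[t,\bar g_v(t)]$ in $\bar X$. At a pump she prefers to leave. At Adam's vertices, all edges keep this point in $\bar X$. So $v'$ is not empty, and if it is proper then $\bar g_{v'}(t)\le\bar g_v(t)+2M$. By the choice of $L$, Eve does not lose.

The invariant could now fail only at a pump with $|t|>L+2N$ whose loop increases $|t|$. As $v$ is proper, $\hat v$ is proper and $e_v$ is not rising for it. By (5), looping then cannot bring a point into $\bar X_{\hat v}$. So the frontier point is already in $\bar X_{\hat v}$, and Eve leaves at once.

The invariant bounds all three energies from below.

*Step 4: back to the game with pumps.* By [11], Eve wins the energy game from $v$ with a credit $B$ polynomial in $N$. Start her strategy at $[0,2B]$, so that $|t|\le B$ and $x\ge B$ at all times.

We resolve pops using an integer $k$, initially $0$. A push adds $\varepsilon q$ to $k$. At a pop with $|k|>q$, Adam takes his first option and $\varepsilon q$ is subtracted from $k$. At any other pop, he chooses $r=k$ and $k$ becomes $0$. The stored sign is always the sign of $k$.

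Let $z$ be $[0,2B]$ plus the effects of the edges alone. Each operation and each non-losing edge preserves the property
$$z=[t+k,\;x+y]\quad\text{for some integer }y\ge G_{v}(k),$$
where $v$ is the current proper vertex. At $\top$ this gives
$$x+y\ge B+\max(0,k)\ge\max(0,t+k),$$
so $z\in\mathbb N^2$.

Eve cannot stay in a proper pump forever. Pushes are forbidden there, so only finitely many pops occur. The vector $e_v$ is not a positive multiple of $[0,1]$, since that would be rising. So repeating $e_v$ exhausts one of the three energies.

The points $z$ reached in this way, together with all points at full vertices, therefore form a closed family. Hence the starting vertex satisfies $g_v(0)\le2B$. ∎

Lemmas 10, 11 and 12 prove item 2 of Theorem 7.

### 5.4 Effectiveness

*Proof of item 3 of Theorem 7.* Let $C$ be a polynomial bound on $|g_v(t)-\lfloor G_v(t)\rfloor|$. A *guess* labels each vertex empty, full or proper, with $\top$ proper. It also gives each proper vertex two slopes of denominator at most $N$. In this proof, labels and the functions $G_v$ refer to the guess.

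Each guess defines a *belt game*. Its positions are the triples $(v,t,x)$ with $v$ proper and $|x-\lfloor G_v(t)\rfloor|\le C$. At $\top$, Eve wins if and only if $[t,x]\in\mathbb N^2$. Elsewhere the owner chooses an edge, of effect $[\delta,y]$, to some $v'$.

- If $v'$ is full, Eve wins. If it is empty, she loses.
- Otherwise she must choose a position $(v',t+\delta,x')$ with $x'\le x+y$, and she loses if there is none.

She wins an infinite play unless it ends by looping in a pump.

The guess is *valid* if Eve wins from every position $(v,t,\lfloor G_v(t)\rfloor+C)$, and every full vertex $v$ passes the following test.

- If $v$ is Eve's, it has a full successor.
- If $v$ is Adam's, all its successors are full.
- If $v$ is a pump, then $\hat v$ is full, or $\hat v$ is proper and $e_v$ is rising for it.

For a valid guess, let $Y$ consist of all points at full vertices, and of all points on or vertically above a winning position. This family is closed, so $Y\subseteq X$.

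The correct guess is valid and gives $Y=X$. Indeed, its full vertices pass the test, and Eve wins on or above the frontier by always moving to frontier points. This strategy leaves pumps. If a frontier point $z$ of a pump needs exactly $k\ge1$ loops, then $z+e_v$ is again a frontier point and needs $k-1$. Hence $X$ is the union of the families $Y$ over all valid guesses.

The belt game is a one-counter Büchi game of size polynomial in $N$. The counter holds $|t|$. The control state holds $v$, the sign of $t$, and $x-\lfloor G_v(t)\rfloor$. For fixed control data, the condition $x'\le x+y$ is an eventually periodic property of $|t|$. Its threshold and period are polynomial, because distinct slopes differ by at least $1/N^2$. Adam may challenge this condition, and it is then checked by counting down.

One-counter parity games with unit updates are solvable in polynomial space [17], and their winning regions are effectively regular [16]. To check validity, we let Adam choose $v$ and $t$ first. Enumerating the guesses proves both assertions. ∎

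## 6 From MDPs to games with pumps

### 6.1 The construction

Fix a two-weighted MDP. The game has a target $\top$ and the following vertices.

- Each action $\alpha$ is Adam's vertex. Its edges are the transitions of $\alpha$.
- Each state $s\ne\top$ is Adam's vertex. It has an edge of effect $0$ to a vertex $s^\circ$, and one to a vertex $(s,F)$ for every EC $F$ containing $s$.
- The vertex $s^\circ$ is Eve's. It has an edge of effect $0$ to each action of $s$.
- The *challenge* $(s,F)$ is Eve's. She chooses an exit $\alpha$ of $F$ and a vector in a set $R_F(s,\mathrm{src}(\alpha))$. She adds this vector and moves to $\alpha$.

Each set $R_F(s,s')$ will be a point or a union of at most two rays $b+\mathbb Ne$. A ray is implemented by an edge of effect $b$ into a fresh pump. The definition depends on the *rank* of $F$, which is the rank of the group generated by its cycle weights.

**Rank at most one.** Let the group be $\mathbb Ze$, possibly with $e=0$. Fix a root in $F$, and let $p(s)$ be the weight of a simple path from the root to $s$. A transition from $s$ to $s'$ has weight $p(s')-p(s)+\kappa e$ for an integer $\kappa$.

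If $e=0$, put $R_F(s,s')=\{p(s')-p(s)\}$.

If $e\ne0$, then $\kappa$ and $-\kappa$ are not both tame, by Lemma 4(b) applied to the uniform strategy on $F$. Put $R_F(s,s')=p(s')-p(s)+Ie$, where
$$I=\begin{cases}\{k\in\mathbb Z:k\le B\}&\text{if $\kappa$ is tame},\\ \{k\in\mathbb Z:k\ge-B\}&\text{if $-\kappa$ is tame},\\ \mathbb Z&\text{otherwise},\end{cases}$$
and $B$ is given by Lemma 4.

**Rank two.** Let $M_0$ be the sum of $|u_1|+|u_2|$ over all edges defined so far. Choose an exponential $Q\ge\max(1,M_0)$ such that the set $\Theta$ of fractions in $[0,1]$ of denominator at most $Q$ meets every non-empty $\mathrm{Tame}(F)$. For $\theta\in\Theta$ with denominator $q$, put $d(\theta)=[q,\theta q]$, so that $\ell_\theta(d(\theta))=0$.

When $\mathrm{Tame}(F)\ne\emptyset$, let $\theta_1\le\theta_2$ be the least and greatest elements of $\Theta\cap\mathrm{Tame}(F)$. Let $B$ be a bound from Lemma 4 for all the resulting functions $\ell_{\theta_1}$ and $\ell_{\theta_2}$, and put $B'=B+Q+1$. Define, independently of $s$ and $s'$,
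$$R_F=\begin{cases}(B',B')+\mathbb N(1,1)&\text{if }\mathrm{Tame}(F)=\emptyset,\\ (B',B')+\bigl(\mathbb N\,d(\theta_1)\cup-\mathbb N\,d(\theta_2)\bigr)&\text{otherwise}.\end{cases}$$

The game has exponentially many vertices and exponential effects. It can be built in exponential time by linear programming. Let $X$ be its winning region.

**Lemma 13.** *All slopes of proper vertices belong to $\Theta$.*

*Proof.* We apply item 1 of Theorem 7. A simple cycle through an edge of effect $(B',B')$ has two positive coordinates, because $B'>M_0$. No $\ell_\theta$ vanishes on it, nor on the loop $(1,1)$. The loops $\pm d(\theta_i)$ give the slopes $\theta_i$. Every other simple cycle has an effect of norm at most $M_0\le Q$. ∎

### 6.2 Completeness of the construction

**Lemma 14.** *For every state $s$, we have $W_s\subseteq X_s$.*

*Proof.* Extend $W$ to the other vertices by the equations of $\Phi$. Thus $z\in W_\alpha$ means that every transition of $\alpha$ from $z$ leads into $W$. We show that this family is closed. Only the state vertices need checking.

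Let $z\in W_s$ with $s\neq\top$, and fix an almost-surely winning strategy. Whenever it plays an action $\alpha$ at a point $z'$ with positive probability, we have $z'\in W_\alpha$. In particular $z\in W_{s^\circ}$.

Let $F$ be an EC containing $s$. The strategy almost surely plays an action outside $F$. The first one is an exit $\alpha$, played at a point $z+u\in W_\alpha$. By upward closure, it suffices to show that, with positive probability, $u$ is dominated by an element of $R_F(s,\mathrm{src}(\alpha))$.

For rank at most one, this follows from the definition of $R_F$ and Lemma 4(a). For rank two with $\mathrm{Tame}(F)=\emptyset$, every vector is dominated.

In the remaining case, Lemma 4(a) gives $\ell_{\theta_1}(u)\le B$ and $\ell_{\theta_2}(u)\le B$ with probability at least $1/3$. If $t(u)\ge0$, subtract a non-negative multiple of $d(\theta_1)$ to obtain $u'$ with $0\le t(u')<Q$ and $\ell_{\theta_1}(u')\le B$. Both coordinates of $u'$ are then at most $B+Q$. If $t(u)<0$, use $-d(\theta_2)$ in the same way. ∎

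### 6.3 Soundness of the construction

Call an action $\alpha$ *safe* at a configuration $(\mathrm{src}(\alpha),z)$ if $z\in X_\alpha$. All its transitions then lead into $X$. An EC $F$ is *escapable* from a configuration if some strategy inside $F$ almost surely reaches a configuration where an exit of $F$ is safe. This strategy need not stay in $X$.

**Lemma 15.** *Let $s$ be a state of an EC $F$, and let $z\in X_s$. At least one of the following holds.*

*(i) $F$ is escapable from $(s,z)$.*

*(ii) Under every strategy inside $F$ from $(s,z)$, almost no play both uses every action of $F$ infinitely often and visits $X$ infinitely often.*

*Proof.* *Rank zero.* Inside $F$, the state determines the configuration. The challenge provides a state at which an exit is safe, so (i) holds.

*Rank one.* Write $\langle s',k\rangle$ for the configuration $(s',\,z+p(s')-p(s)+ke)$. All configurations reachable inside $F$ have this form. Let $H$ be the set of configurations $\langle s',k\rangle$ at which some exit is safe. The challenge shows that $H\ne\emptyset$. The $\kappa$-weights of closed walks at the root form a semigroup $\Lambda$, which generates $\mathbb Z$ as a group.

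Suppose that neither $\kappa$ nor $-\kappa$ is tame. By Lemma 5, $\Lambda$ has elements of both signs, so $\Lambda=\mathbb Z$. Every $\langle s',k\rangle$ therefore has a path to $H$. Lemma 5 also lets us return almost surely to the finite set where $|k|\le\max|\kappa|$. Trying a path to $H$ at each return gives (i).

Suppose that $-\kappa$ is tame; the remaining case is symmetric. By Lemma 4(b), $k\to+\infty$ on almost all plays that use every action of $F$ infinitely often. This applies in particular under the uniform strategy.

If $k\le k_0$ throughout $H$, the challenges force $k\le k_0+B$ for every $\langle s',k\rangle$ in $X$. Then (ii) holds.

Otherwise $k$ is unbounded above on $H$. As $\Lambda$ has a positive element, it contains all large integers. So, for some $L$, there is a path from $\langle s',k\rangle$ to $\langle s'',k'\rangle$ whenever $k'-k\ge L$. Choose $\langle s'',k'\rangle\in H$ far ahead. Play uniformly until $L\le k'-k\le L+\max|\kappa|$, and then try such a path. Only finitely many paths are needed, so the success probability is bounded below. Repetition gives (i).

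*Rank two.* By the challenge, some exit is a non-empty vertex. If some exit is full, then (i) holds, so assume that none is. For a proper exit $\alpha$ and a large $C$, the set $X_\alpha$ contains both
$$\{\ell_0\ge C,\ \ell_{\theta_\alpha^+}\ge C\}\qquad\text{and}\qquad\{\ell_{\theta_\alpha^-}\ge C,\ \ell_1\ge C\}.$$
If $\mathrm{Tame}(F)=\emptyset$, Lemma 6 gives (i).

Suppose now that $\mathrm{Tame}(F)\neq\emptyset$, and that some proper exit has $\theta_\alpha^+<\theta_1$. By Lemma 13 and the choice of $\theta_1$, this slope is not in $\mathrm{Tame}(F)$. Since $\mathrm{Tame}(F)$ is an interval containing $\theta_1$, it contains no $\theta\le\theta_\alpha^+$. So Lemma 6 again gives (i). The case $\theta_\alpha^->\theta_2$ is symmetric.

Otherwise every proper exit has $\theta_\alpha^+\ge\theta_1$ and $\theta_\alpha^-\le\theta_2$. Then $\max(\ell_{\theta_1},\ell_{\theta_2})$ is bounded below on $X_\alpha$, for every exit $\alpha$. Both $\ell_{\theta_1}$ and $\ell_{\theta_2}$ are at most $B'$ on $R_F$. By the challenges, their maximum is therefore bounded below on $X_{s'}$, for every state $s'$ of $F$.

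Both functions are tame. Since $F$ has rank two, neither vanishes on all its cycles. Lemma 4(b) gives (ii). ∎

**Lemma 16.** *For every state $s$, we have $X_s\subseteq W_s$.*

*Proof.* We first show, by induction on $|F|$, that each EC $F$ is escapable from all its configurations in $X$. Fix such a configuration. By Lemma 15, we may assume that (ii) holds.

We play in phases, each of which starts in $X$. Consider the ECs $F'\subsetneq F$ that contain the current state.

- If there is one, choose the least recently chosen. Follow its escape strategy, and then play the safe exit.
- If there is none, play a safe action. One exists because of the vertex $s^\circ$.

Each phase ends almost surely, and its last action leads into $X$. If this action is outside $F$, we stop just before playing it, since we have escaped from $F$.

Almost every play that never stops visits $X$ infinitely often, and its recurring actions form an EC $F'\subseteq F$. If $F'\ne F$, then $F'$ is eventually a candidate in every phase, so it is chosen infinitely often. Each such phase plays an action outside $F'$, a contradiction. Hence $F'=F$, which has probability zero by (ii). This completes the induction.

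Now run the same phases in the whole MDP, with all ECs as candidates. The same argument shows that no EC can be the set of recurring actions. So $\top$ is reached almost surely. Escape strategies stay inside ECs, so $\top$ is entered by a safe action. The final point therefore lies in $X_\top=\mathbb N^2$. ∎

By Lemmas 14 and 16, $W_s=X_s$ for all states. Theorem 7 then gives item 2 of Theorem 3.

To test a threshold $\nu$, add one of Eve's vertices with a single edge of effect $-\nu$ to $s_{\rm init}$. Since $N$ is exponential, Theorem 7 gives the EXPSPACE upper bound.

Theorem 7 also describes the cartography. Unless $W_s$ is empty or the whole plane, its frontier stays within exponential distance of two rational half-lines from the origin, and is eventually periodic along each.

## 7 Lower bounds

**Proposition 17.** *For two weights, the almost-sure threshold problem is EXPSPACE-hard.*

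*Proof.* A *countdown game* has states owned by Eve or Adam and a counter in $\mathbb N$. Its rules decrease the counter by positive amounts written in binary. A rule is enabled if the counter stays non-negative. Eve wins by reaching a state $p_{\rm win}$ with counter $0$, and loses if the play gets stuck elsewhere. Deciding whether she wins from a given state $p_0$ for *some* initial counter value is EXPSPACE-complete [10, Theorem 1].

Represent a counter value $c\in\mathbb Z$ by the weights $(c,-c)$, and take $\nu=0$. The target must then be reached with $c=0$. A state with a decrementing loop and an action to $\top$ tests $c\ge0$. One increment, followed by a state with an incrementing loop and an action to $\top$, tests $c<0$. The MDP is built as follows.

- The initial state has an incrementing loop and an action to $p_0$.
- Each rule of Eve becomes an action.
- A state of Adam with at least one rule has one action, which chooses uniformly among his rules and one additional branch. After one of his rules, the controller may continue or enter the test $c<0$. The additional branch applies his smallest decrement and enters the test $c\ge0$.
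- The state $p_{\rm win}$ also has an action to $\top$. States left without actions receive a zero loop.

Every state of the countdown game is losing in the MDP when $c<0$. Indeed, Eve's rules keep the counter negative, and Adam's additional branch fails.

When $c\ge0$, the action at Adam's state wins exactly when he has an enabled rule and all enabled rules lead to winning configurations. By induction on $c$, the winning configurations are those of the countdown game. The initial state is therefore winning if and only if some counter value is winning at $p_0$. ∎

The last reduction adapts that of [15, Theorem 12], using three coordinates for two counters (compare [6]).

**Proposition 18.** *For three weights, the almost-sure threshold problem is undecidable.*

*Proof.* Take a deterministic two-counter machine started with zero counters. Represent the counters by $(c_1,c_2,-c_1-c_2)$, and take $\nu=0$. The target must then be reached with $c_1=c_2=0$.

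An increment becomes one action. A conditional decrement becomes two actions, one for each branch. Each action performs its update. It then moves to the next instruction or to a checking state, each with probability $1/2$. A checking state has an action to $\top$ and the following loops.

- After an increment, either counter can be changed freely.
- After a zero branch, only the other counter can be changed.
- After a decrement, the tested counter can be decreased, and the other can be changed freely.

The halting instruction is a losing sink. A first false claim about a test loses with positive probability, and so does a faithful simulation that halts. A faithful simulation that never halts almost surely enters a checking state, and wins there. So the threshold is achievable if and only if the machine does not halt. ∎

Adding weights that are always zero extends this to every $k\ge3$. The proof of Theorem 3 is complete.

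## 8 Conclusion

With two weights, probability-one constraints on the accumulated weights are decidable without any assumption on cycles, and all achievable thresholds can be computed. A third weight makes the problem undecidable.

Several questions are not addressed here. One is whether the constraints can be met with probability arbitrarily close to one. Another is how to combine them with a bound on an expected cost, as in [5]. Stochastic games with two weights are a natural next case, since our analysis of end components uses the fact that the controller makes all the choices.
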